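\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\Cst}{C_{\mathrm{stab}}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Pol}{Pol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

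\title[Fourier Phase Retrieval and the Spectral Gap]{Stable Fourier Phase Retrieval and the Spectral Gap of the Diffraction Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of an image with $n^d$ pixels, $d\ge2$, from the modulus of its Fourier transform, with no mask, window or reference. This is the basic problem of coherent diffraction imaging.

Grohs and Rathmair formulated the conjecture that phase retrieval is unstable exactly when the measurements fall into separate clusters, and they bounded the stability constant of the Gabor problem by a reciprocal Cheeger constant. We prove both directions of the conjecture for the Fourier problem, for typical complex Gaussian objects with an arbitrary slowly varying mean diffraction pattern. The pattern defines a weighted graph on the Nyquist grid. Up to a factor $n^{o(1)}$, the global Lipschitz constant of the reconstruction \emph{equals} $\lambda_1^{-1/2}$, where $\lambda_1$ is the spectral gap of this graph. Depending on the pattern, it ranges from $n^{o(1)}$ to $n^{d/2+o(1)}$.

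This follows from a description of all approximate solutions at all noise levels. The squared data misfit is equivalent to the energy of a field of rotations and reflections on the graph. Cuts, twin-image domains and slowly varying phases are therefore the only sources of instability.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Let $n$ be odd and let $B=\{-\frac{n-1}2,\dots,\frac{n-1}2\}$. An \emph{object} is a function $f:B^d\to\CC$. We write its Fourier transform as
$$
F(z)=n^{-d/2}\sum_{x\in B^d}f(x)e^{-2\pi\ii x\cdot z/n},\qquad z\in\CC^d,
$$
and denote the space of all such transforms by $\cP$. A diffraction experiment records $|F|$ on the torus $\T=(\R/n\Z)^d$. \emph{Fourier phase retrieval} asks for $f$.

The data do not change if $F$ is replaced by $e^{\ii\alpha}F$ or by $e^{\ii\alpha}\overline F$. The latter corresponds to the \emph{twin image} $\overline{f(-x)}$. These operations form the group $O(2)$ of linear isometries of $\CC=\R^2$. If $g$ is a second object, with transform $G$, we put
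$$
d(f,g)=\min_{U\in O(2)}\|G-UF\|_{L^2(\T)} .
$$
The \emph{stability constant} $\Cst(f)\in[1,\infty]$ is the smallest number such that
\begin{equation}\label{eq:stab}
d(f,g)\le \Cst(f)\,\big\||G|-|F|\big\|_{L^2(\T)}\qquad\text{for all objects }g .
\end{equation}
The competitor $g$ is not assumed to be close to $f$. Our aim is to read $\Cst(f)$ off the diffraction pattern.

\subsection{Uniqueness Does Not Give Stability}
For $d\ge2$ a generic $F$ is an irreducible polynomial, and $|F|$ then determines $f$ up to $O(2)$ \cite{BS,Hayes}. This classical argument gives no estimate. Seldin and Fienup \cite{SF} studied near-ambiguities of very small objects numerically. Barnett, Epstein, Greengard and Magland \cite{BEGM} characterized local Lipschitz invertibility by a transversality condition, and they showed that it fails in many natural situations. Steinerberger \cite{St} proved stability estimates whose right hand sides involve the unknown $g$ beyond $|G|$. Some genericity assumption is unavoidable, because a reducible $F$ can have nontrivial exact ambiguities.

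\subsection{Where Do Instabilities Come From?}
If $F$ consists of two pieces with almost disjoint supports, then changing the sign of one piece barely changes $|F|$. Grohs and Rathmair put forward the converse as a general principle, which we paraphrase.

\begin{conjecture}[{\cite[Conjecture 1.1]{GR}}]\label{conj}
The stability constant of a phase retrieval problem is large precisely when the measurement domain splits into two parts on which the measurements form separate clusters.
\end{conjecture}

Building on \cite{ADGY}, they proved for the Gabor transform that the stability constant, with a weighted Sobolev norm on the data, is bounded by the reciprocal Cheeger constant of the spectrogram. Later work treats higher dimensions \cite{GR2}, other windows \cite{Ra}, higher Laplace eigenfunctions \cite{ABSW}, dense sets of stable and unstable signals \cite{APTW}, the $L^2$ norm for finite Hermite expansions \cite{BDPRT}, and an abstract Cheeger constant in reproducing kernel spaces \cite{FG}.

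The argument of \cite{GR} rests on a local fact: the modulus of a holomorphic function determines the gradient of its phase. Fourier data provide nothing of the kind, since they give the modulus of $F$ only on a totally real subspace. They also show a second kind of instability. Guizar-Sicairos and Fienup \cite{GF} observed in numerical reconstructions that Fourier space breaks into regions, some of which reconstruct the object and others its twin.

\subsection{This Paper}
We consider objects whose Fourier coefficients $F(j)$, $j\in V=(\Z/n\Z)^d$, are independent complex Gaussians with prescribed variances $w_j$. The diffraction pattern is then a speckle pattern under the envelope $w$. Apart from slow variation on the scale of the speckles, the mean pattern is arbitrary.

Join two points of $V$ when they differ in exactly one coordinate, as a rook moves on a chessboard, and give the edge the weight
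\begin{equation}\label{eq:weights}
c_{jk}=\frac{w_j+w_k}{|j-k|^2}.
\end{equation}
Let $\lambda_1$ be the spectral gap of this graph and $h$ its Cheeger constant. We prove that, with high probability,
$$
\Cst(f)=\lambda_1^{-1/2}\,n^{o(1)},\qquad\text{and hence}\qquad h^{-1/2}n^{-o(1)}\le \Cst(f)\le h^{-1}n^{o(1)} .
$$
This gives both directions of Conjecture \ref{conj} for these objects. More precisely, $|G|$ is close to $|F|$ \emph{if and only if} $G(j)$ is close to $U_jF(j)$ for some map $U:V\to O(2)$ of small Dirichlet energy on the graph.

\subsection{Implications}
\begin{itemize}
\item The conditioning can be computed from the data before any reconstruction is attempted. Local averages of $|F|^2$ give $w$ up to bounded factors, and an eigenvalue computation then determines the constant in the global, nonconvex inequality \eqref{eq:stab} up to $n^{o(1)}$.
\item Spectral clustering of the graph identifies regions on which the data determine $F$ stably, up to one rotation or reflection per region.
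\item Twin-image domains are the sets on which $U_j$ is a reflection. Their weighted perimeter is bounded by the squared misfit, up to $n^{o(1)}$. This gives a rigorous form to the picture in \cite{GF}.
\item Euclidean connectedness is the wrong notion here. In the plane, two distant peaks give $\Cst=n^{1/2+o(1)}$ if they share a coordinate line, and $\Cst=n^{1+o(1)}$ if they are placed diagonally.
\item For some envelopes a single unmasked pattern is almost perfectly conditioned, with $\Cst=n^{o(1)}$.
\end{itemize}

\section{Summary of the Main Results}

\subsection{Main Results}
We fix $d\ge2$ and numbers $C_0,\beta\ge1$. Constants $c,C>0$ depend only on these, and $n$ is odd and sufficiently large in terms of them. We write
$$
X\lesssim Y\quad\text{for}\quad X\le \exp\big(C(\log n)^{2/3}\big)\,Y,
$$
and $X\approx Y$ if $X\lesssim Y\lesssim X$. Distances on $\T$ and $V$ are periodic.

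\begin{definition}\label{def:model}
Let $w:V\to(0,\infty)$. The \emph{random object with envelope $w$} is defined by $F(j)=\sqrt{w_j}\,\gamma_j$ for $j\in V$, where the $\gamma_j$ are independent standard complex Gaussians. Its mean diffraction pattern is $W(\xi)=\EE|F(\xi)|^2$, $\xi\in\T$. We call $w$ \emph{admissible} if
\begin{equation}\label{eq:adm}
W(\xi)\le C_0W(\xi')\qquad\text{whenever }|\xi-\xi'|_\infty\le \ell:=(\log n)^8 .
\end{equation}
\end{definition}

Equivalently, $f$ is the periodic stationary complex Gaussian field with power spectrum $w$. Every nonzero nonnegative function on $V$ becomes admissible, with $C_0$ depending only on $d$, after convolution with $\prod_i\ell(\ell+|j_i|)^{-2}$; see Appendix \ref{app}.

\begin{definition}
For a scalar or vector-valued function $u$ on $V$ let
$$
\|u\|_w^2=\sum_jw_j|u_j|^2,\qquad \cD(u)=\sum_{\text{edges }\{j,k\}}c_{jk}|u_j-u_k|^2=\sum_{i=1}^d\cD_i(u),
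$$
where $c_{jk}$ is given by \eqref{eq:weights} and $\cD_i$ collects the edges in direction $i$. Let $0=\lambda_0<\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $\cD$ with respect to $\|\cdot\|_w^2$. With $w(X)=\sum_{j\in X}w_j$, the Cheeger constant is
$$
h=\min\big\{\cD(\mathbf 1_X)/w(X):\ 0<w(X)\le w(V)/2\big\}.
$$
\end{definition}

\begin{theorem}\label{thm:stab}
Let $w$ be admissible. With probability at least $1-n^{-\beta}$, the random object with envelope $w$ satisfies
$$
\Cst(f)\approx\lambda_1^{-1/2}\qquad\text{and}\qquad h^{-1/2}\lesssim \Cst(f)\lesssim h^{-1}.
$$
\end{theorem}

We identify $A=(u,v)\in\CC^2$ with the real-linear map $A\zeta=u\zeta+v\overline\zeta$, and put $|A|^2=|u|^2+|v|^2$. Then $O(2)$ consists of the pairs $(e^{\ii\alpha},0)$ and $(0,e^{\ii\alpha})$. For $G\in\cP$ we compare the two quantities
$$
E(G)=\big\||G|-|F|\big\|_{L^2(\T)}^2,\qquad
\cE(G)=\min_{U:V\to O(2)}\Big(\sum_{j\in V}|G(j)-U_jF(j)|^2+\cD(U)\Big).
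$$
The following is the main result of the paper.

\begin{theorem}\label{thm:main}
Let $w$ be admissible. With probability at least $1-n^{-\beta}$,
$$
c(\log n)^{-5}\,E(G)\ \le\ \cE(G)\ \le\ \exp\big(C(\log n)^{2/3}\big)\,E(G)\qquad\text{for all }G\in\cP .
$$
\end{theorem}

It has two further consequences. For $X\subset V$, let $\lambda(X)$ be the spectral gap of the subgraph induced on $X$, with the same edge and vertex weights.

\begin{corollary}\label{cor:multi}
Let $w$ be admissible. The following hold with probability at least $1-n^{-\beta}$.
\begin{enumerate}
\item[(i)] For every partition $V=X_1\cup\dots\cup X_r$ and every $G\in\cP$,
$$
\sum_{i=1}^r\min_{U\in O(2)}\|G-UF\|^2_{\ell^2(X_i)}\lesssim\Big(1+\max_i\lambda(X_i)^{-1}\Big)E(G).
$$
\item[(ii)] Let $s_0\le s_1\le\dots$ be the singular values of the linearized measurement map $H\mapsto\re(H\overline F)/|F|$, as a real-linear map from $\cP$ to $L^2(\T)$. Then $s_k^2\approx\lambda_k$ for all $0\le k<n^d$.
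\end{enumerate}
\end{corollary}

The spectral gap is often easy to evaluate.

\begin{corollary}\label{cor:ex}
Each of the following holds with probability at least $1-n^{-\beta}$.
\begin{enumerate}
\item[(i)] If $w$ is any admissible envelope, then $\Cst(f)\lesssim n^{d/2}$.
\item[(ii)] If $w_j=\prod_i(\ell+|j_i|)^{-\alpha}$ with $0\le\alpha\le2$, then $\Cst(f)\approx n^{\min\{1/2,\,1-\alpha/2\}}$.
\item[(iii)] If $w_j=\prod_i(b+|j_i|)^{-2}$ with $\ell\le b\le n$, then $\Cst(f)\approx b^{1/2}$.
\item[(iv)] Let $w$ be the sum of two translates of $\prod_i(\ell+|j_i|)^{-2}$ whose centers differ by $\frac{n-1}2$ in $r\ge1$ coordinates and agree in the others. Then $\Cst(f)\approx n^{r/2}$.
\end{enumerate}
\end{corollary}

The objects in (iii) have a correlation length of about $n/b$ pixels. Up to $n^{o(1)}$, their conditioning depends on the number of correlation lengths across the image and not on the resolution.

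\subsection{The Results in Perspective}

\subsubsection{Comparison with the Gabor Case}
The estimate of \cite{GR} is deterministic and one-sided, and it uses derivatives and polynomial weights on the data. Theorem \ref{thm:stab} concerns typical objects, is two-sided and uses the plain $L^2$ norm. The plan of passing from local phase information to a global bound through a Poincar\'e inequality comes from \cite{ADGY,GR}. Corollary \ref{cor:multi} is the Fourier counterpart of the multi-component stability in those papers and of the eigenfunction picture in \cite{ABSW}. Spectral gaps also govern the polarization method \cite{ABFM}, where the graph is part of the design of the measurements. Here it is produced by the support constraint.

\subsubsection{Scope}
Some hypothesis on $w$ is needed: if $w$ lives on one coordinate line, then the problem is one-dimensional and uniqueness fails. Condition \eqref{eq:adm} also requires that $w$ does not fall far below the streaks which the edges of the box create between the Nyquist points; see \eqref{eq:major}. We do not treat real-valued objects or supports other than a box, we do not remove the factor $n^{o(1)}$, and we give no reconstruction algorithm. Sampled data are covered by Remark \ref{rem:samples}.

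\subsection{Architecture of the Proof}
A function in $\cP$ is determined by its values on $V$ through the Dirichlet kernel. Multiplication by a field $U$ does not commute with this interpolation, and the commutator measures how far $UF$ is from satisfying the support constraint. Its expected squared norm is a graph Dirichlet form. This is the origin of \eqref{eq:weights}. We bound the commutator from above for all fields at once. We bound it from below for all fields that are polynomial on short transversal segments.

The main task is therefore local. We must show that, where $|G|$ is close to $|F|$, the function $G$ is close to a polynomial multiple of $F$ or of $\overline F$. Write $H^*(z)=\overline{H(\overline z)}$. On the complex curve $\{F=0\}$ in a coordinate plane, the product $GG^*$ is small, so at every point one of the factors is small. The residue theorem shows that it is the same factor throughout. This is a local and quantitative form of the classical fact that a smooth plane curve is connected, and it uses the Poincar\'e residue form \cite{GH}. Zero sets were used for exact phase retrieval in \cite{LFB}.

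The local statement has to hold everywhere on the torus, including the places where the curve is almost singular. A high moment estimate shows that each neighborhood has few such places. We neutralize them with a polynomial multiplier of low degree.

\subsection{Outline}
Section \ref{sec:upper} proves the first inequality of Theorem \ref{thm:main}. Section \ref{sec:lower} contains the lower bound for the commutator, and Section \ref{sec:local} the local analysis. Section \ref{sec:final} completes the proofs. The examples are computed in Appendix \ref{app}.

\subsection{Notation}
\begin{itemize}
\item An event holds \emph{with high probability} (w.h.p.) if, for every prescribed $\beta$, the constants in it can be chosen so that it fails with probability at most $n^{-\beta}$. We intersect polynomially many such events without comment.
\item We use the parameters
$$
\kappa=\lceil(\log n)^{1/3}\rceil,\qquad L=2^\kappa,\qquad R=L^5,\qquad m=\lfloor(\log n)^{3/4}\rfloor .
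$$
Thus $\ell\le L$, $R^{C\kappa}\lesssim1$ and $n^{C/\kappa}\lesssim1$. Both $e^{-R}$ and $L^{-m}$ are smaller than any fixed negative power of $n$.
\item A \emph{field} is a map $A:V\to\CC^2$, and $\|\cdot\|$ is the $\ell^2$ norm. For $H\in\cP$ and $t\in\R^d$ we put $H_t(j)=H(j+t)$, $j\in V$. Then $\|H_t\|=\|H\|=\|H\|_{L^2(\T)}$ and $|H(z)|\le\|H\|\exp(\pi\sum_i|\im z_i|)$.
\item The coordinate vectors are $e_1,\dots,e_d$. Planar Lebesgue measure is written $d^2a$.
\end{itemize}

\section{From Cuts to Instabilities}\label{sec:upper}

\subsection{Interpolation and the Envelope}
Let $S(t)=\frac{\sin\pi t}{n\sin(\pi t/n)}$. Every $H\in\cP$ satisfies $H(z)=\sum_{j\in V}H(j)\prod_iS(z_i-j_i)$. For real $t$, convolution with the real kernel $S(\cdot+t)$ is unitary on $\ell^2(\Z/n\Z)$. Moreover
\begin{equation}\label{eq:kernel}
|S(t)|\le \frac C{1+|t|}\quad(t\in\R),\qquad |S(t+\tfrac12)|\ge\frac c{1+|t|}\quad(t\in\Z).
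\end{equation}
We have $W(\xi)=\sum_kw_k\prod_iS(\xi_i-k_i)^2$. Comparing $\xi=j+(\frac12,\dots,\frac12)$ with $j$ in \eqref{eq:adm} gives
\begin{equation}\label{eq:major}
\sum_{k\in V}w_k\prod_i(1+|j_i-k_i|)^{-2}\le Cw_j .
\end{equation}
All our statements are invariant under scaling, so we assume $\max w=1$. Then \eqref{eq:adm} and \eqref{eq:major} imply
\begin{equation}\label{eq:temper}
W(\xi')\le CW(\xi)\prod_i(1+|\xi_i-\xi_i'|)^2,\qquad cn^{-2d}\le W\le C,
\end{equation}
and
\begin{equation}\label{eq:degree}
\sum_kc_{jk}\le Cw_j,\qquad \cD(u)\le C\|u\|_w^2 .
\end{equation}

\begin{lemma}\label{lem:gauss}
W.h.p.\ $|F(\xi)|^2\le C\log n\cdot W(\xi)$ for all $\xi\in\T$, and
$$
\Big|\sum_{k\in I}(-1)^kF(j+t+ke_i)\Big|^2\le C\log n\sum_{k\in I}w_{j+ke_i}
$$
for all $i$, all $j\in V$, all $t\in[0,1)^d$ with $t_i=0$, and all intervals $I\subset\Z$ with at most $n$ points.
\end{lemma}

\begin{proof}
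The terms of the sum depend on disjoint sets of the $\gamma$'s. Hence the sum is Gaussian, with variance at most $C_0\sum_{k\in I}w_{j+ke_i}$. The Gaussian tail bound gives both estimates on a net of mesh $n^{-10d}$. They extend to all points, because w.h.p.\ $\|F\|\le n^d$, so that $|\nabla F|\le Cn^d$, while $W\ge cn^{-2d}$.
\end{proof}

\subsection{A Commutator Estimate}
In this subsection we work on one line $\Z/n\Z$, with weights $w_k>0$ and numbers $X_k\in\CC$. For $t\in[0,1)$ and $A,A':\Z/n\Z\to\CC^2$ let
\begin{equation}\label{eq:TQ}
T(A,A')(a)=\sum_kS(a+t-k)\,(A'_a-A_k)X_k,\qquad Q(A,A')=\sum_{a,k}\frac{w_k|A_a'-A_k|^2}{(1+|a-k|)^2}.
\end{equation}

\begin{lemma}\label{lem:comm}
Suppose that $|\sum_{k\in I}(-1)^kX_k|^2\le b\,w(I)$ for every interval $I\subset\Z$ with at most $n$ points. Then $\|T(A,A')\|^2\le Cb(\log n)^4Q(A,A')$ for all $A,A'$.
\end{lemma}

\begin{proof}
The two components can be treated separately, the second with $\overline{X_k}$ in place of $X_k$. So let $A=u$ and $A'=u'$ be scalar.

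For an interval $I$ let $m_I$ be the $w$-weighted mean of $u$ on $I$, and let $Q_I$ be the part of $Q$ with $a,k\in I$. Since the mean minimizes the quadratic deviation,
\begin{equation}\label{eq:var}
\sum_{k\in I}w_k|u_k-m_I|^2\le\frac1{|I|}\sum_{a,k\in I}w_k|u_k-u'_a|^2\le|I|\,Q_I .
\end{equation}
Put $\Sigma(I)=|\sum_{k\in I}(-1)^k(u_k-m_I)X_k|$, and split $I$ into two nearly equal intervals $I_1,I_2$. The hypothesis and \eqref{eq:var} give
$$
\Sigma(I)-\Sigma(I_1)-\Sigma(I_2)\le\sum_{r=1,2}\sqrt{b\,w(I_r)}\,|m_{I_r}-m_I|\le\sqrt{2b|I|Q_I}.
$$
We iterate down to single points, where $\Sigma$ vanishes. By Cauchy--Schwarz, each generation of intervals contributes at most $\sqrt{2b|I|Q_I}$. Hence $\Sigma(I)\le C\log n\sqrt{b|I|Q_I}$. Using the hypothesis once more, we get for every $a$
\begin{equation}\label{eq:partial}
\Big|\sum_{k\in I}(-1)^k(u_a'-u_k)X_k\Big|^2\le Cb(\log n)^2|I|Q_I+2b\sum_{k\in I}w_k|u'_a-u_k|^2 .
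\end{equation}

In the sum defining $T(u,u')(a)$, let $k$ run through $a+B$. Write $T=\sum_sT_s$, where $T_0$ takes the terms with $|k-a|\le1$ and $T_s$ those with $2^{s-1}<|k-a|\le2^s$. The range of $T_s$ consists of at most two intervals. On each of them, $k\mapsto(-1)^kS(a+t-k)$ has supremum and total variation at most $C2^{-s}$. Summation by parts and \eqref{eq:partial} yield
$$
|T_s(a)|^2\le Cb(\log n)^22^{-s}Q_{I(a,s)}+Cb\sum_k\frac{w_k|u_a'-u_k|^2}{(1+|a-k|)^2},
$$
where $I(a,s)=\{k\in a+B:|k-a|\le2^s\}$. A given pair of points lies in at most $C2^s$ of these intervals. Therefore $\|T_s\|^2\le Cb(\log n)^2Q$. There are $O(\log n)$ values of $s$, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:upper}
W.h.p.\ $E(G)\le C(\log n)^5\cE(G)$ for all $G\in\cP$.
\end{proposition}

\begin{proof}
Let $U:V\to O(2)$, let $t\in[0,1)^d$ with $t_i=0$, and let $t'=t+se_i$ with $s\in[0,1)$. On each line in direction $i$,
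$$
G_{t'}-UF_{t'}=S(\cdot+s)*(G_t-UF_t)-T(U,U),
$$
where $T$ is formed with the shift $s$ and the values of $F_t$. The sum of $Q(U,U)$ over these lines is at most $\cD_i(U)$. We shift one coordinate at a time and apply Lemmas \ref{lem:gauss} and \ref{lem:comm}. This gives
$$
\|G_t-UF_t\|\le\|G-UF\|+C(\log n)^{5/2}\cD(U)^{1/2}\qquad\text{for all }t\in[0,1)^d .
$$
Since $|UF_t|=|F_t|$, the left hand side is at least $\||G_t|-|F_t|\|$. Now square and integrate over $t$.
\end{proof}

\section{The Support Constraint Controls the Dirichlet Energy}\label{sec:lower}

We obtain a converse to Lemma \ref{lem:comm} by averaging over neighboring lines. Fix a partition of $\{0,\dots,n-1\}$ into intervals with between $\ell/4$ and $\ell$ points. A \emph{block in direction $i$} is a set $\xi+Je_i$, where $\xi\in(\frac12\Z)^d$, $J=\{0,\dots,K-1\}$, and $\xi_i+J$ is an interval of the partition. Let $\Pol_i$ be the space of fields that are polynomials of degree at most $m$ on every block in direction $i$ contained in $V$.

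We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tr}. Let $Y_t$ be independent positive semidefinite $N\times N$ matrices with $\|Y_t\|\le b$ and $\sum\EE Y_t\succeq\mu I$. Then $\sum Y_t\succeq\frac\mu2I$ with probability at least $1-Ne^{-\mu/(8b)}$.

\begin{lemma}\label{lem:chernoff}
Let $J$ be as above, and let $q$ be a positive semidefinite form on a space $\mathcal H$ of dimension at most $4n$. For $t\in J$ let $q_t(x)=\|\mathsf L_tx\|^2$, where the $\mathsf L_t$ are independent random linear maps with centered Gaussian laws. Assume that $\EE q_t\ge cq$, and that $q_t\le C(\log n)^5q$ with probability at least $1-1/n$. Then w.h.p.
$$
\sum_{t\in J}q_t(x(t))\ge c'\sum_{t\in J}q(x(t))
$$
for all $\mathcal H$-valued polynomials $x$ of degree at most $m$.
\end{lemma}

\begin{proof}
A scalar polynomial $p$ of degree at most $m$ satisfies Markov's inequality $\max|p'|\le\frac{2m^2}{K-1}\max|p|$ on $[0,K-1]$. So $|p|\ge\frac12\max|p|$ at $cK/m^2$ or more points of $J$. Diagonalizing $q$, we obtain
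$$
q(x(t))\le Cm^2K^{-1}\mathcal N(x)\quad(t\in J),\qquad\text{where }\ \mathcal N(x)=\sum_{t'\in J}q(x(t')).
$$
Let $\tilde q_t=q_t$ if $q_t\le C(\log n)^5q$, and let $\tilde q_t=0$ otherwise. Gaussian vectors satisfy $\EE q_t(x)^2\le3(\EE q_t(x))^2$. By Cauchy--Schwarz, $\EE\tilde q_t\ge\frac12\EE q_t$.

Apply the Chernoff inequality to the forms $x\mapsto\tilde q_t(x(t))$ on the space of polynomials, with $\mathcal N$ as the squared norm and its null space factored out. We have $\mu\ge c$ and $b\le Cm^2(\log n)^5/\ell\le C(\log n)^{-3/2}$. The failure probability is at most $n^2\exp(-c(\log n)^{3/2})$.
\end{proof}

Choose one point in each block in direction $i$, and let $j^*$ be the point chosen in the block of $j\in V$. Since $c_{jj^*}\ge w_j/\ell^2$ for $j\ne j^*$, every field satisfies
\begin{equation}\label{eq:freeze}
\dist_w(A,\Pol_i)^2\le\sum_jw_j|A_j-A_{j^*}|^2\le\ell^2\cD_i(A),
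\end{equation}
where $\dist_w$ refers to $\|\cdot\|_w$.

\begin{proposition}\label{prop:lower}
W.h.p.\ the following hold for all directions $i\ne i'$.
\begin{enumerate}
\item[(a)] For every block $\xi+Je_i$ and every $\CC^2$-valued polynomial $A$ of degree at most $m$,
$$
\sum_{t\in J}|A(t)F(\xi+te_i)|^2\ge cW(\xi)\sum_{t\in J}|A(t)|^2 .
$$
\item[(b)] Every field satisfies $\|A\|_w^2\le C\|AF\|^2+C\log n\cdot\dist_w(A,\Pol_i)^2$.
\item[(c)] For all $A,A'\in\Pol_{i'}$ and all $G\in\cP$,
$$
\cD_i(A)\le C\|G-AF\|^2+C\|G_{e_i/2}-A'F_{e_i/2}\|^2 .
$$
\end{enumerate}
\end{proposition}

\begin{proof}
For a standard complex Gaussian $\gamma$ we have $\EE|A\gamma|^2=|A|^2$. The values of $F$ on a block are independent, and their variances are comparable to $W(\xi)$. So (a) is Lemma \ref{lem:chernoff} with $\mathcal H=\CC^2$. For (b), apply (a) to the element of $\Pol_i$ nearest to $A$ and use $|F(j)|^2\le Cw_j\log n$.

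For (c), consider the lines of $V$ in direction $i$ that pass through a fixed block in direction $i'$. Index them by $t\in J$. On line $t$, form $T_t$ and $Q_t$ as in \eqref{eq:TQ}, with shift $\frac12$ and with the values of $F$ and $w$ on that line. The maps $T_t$ are independent. By \eqref{eq:kernel},
$$
\EE\|T_t(A,A')\|^2=\sum_{a,k}S(a+\tfrac12-k)^2w_k|A'_a-A_k|^2\ge cQ_t(A,A').
$$
The forms $Q_t$ are mutually comparable by \eqref{eq:adm}. Lemmas \ref{lem:gauss} and \ref{lem:comm} supply the upper bound required in Lemma \ref{lem:chernoff}, which we apply with $q=Q_0$. Summing over all blocks, we find that the sum of $Q(A,A')$ over all lines is at most $C$ times the sum of $\|T(A,A')\|^2$.

On each line,
$$
T(A,A')=S(\cdot+\tfrac12)*(G-AF)-(G_{e_i/2}-A'F_{e_i/2}).
$$
So it remains to bound the Dirichlet energy of $A$ on a line by $CQ(A,A')$. We have
$$
\sum_{a\ne k}\frac{w_k|A_a-A_k|^2}{|a-k|^2}\le8Q(A,A')+8\sum_a|A'_a-A_a|^2\sum_k\frac{w_k}{(1+|a-k|)^2}.
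$$
By \eqref{eq:major}, the last term is at most $C\sum_aw_a|A_a'-A_a|^2\le CQ(A,A')$.
\end{proof}

\section{Local Phase Retrieval on the Zero Curve}\label{sec:local}

For $G\in\cP$ write $\rho=d(f,g)$ and define the local misfit
$$
\varepsilon_\xi=\big\||G|-|F|\big\|_{L^2(\xi+[-2R^3,2R^3]^d)}+n^{-d}E(G)^{1/2}.
$$
Summing over the half-integer points of $\T$, we have
\begin{equation}\label{eq:sumeps}
\sum_\xi\varepsilon_\xi^2\lesssim E(G).
\end{equation}
This section proves the following result.

\begin{proposition}\label{prop:local}
Let $i\ne i'$, and let $\xi+Je_{i'}$ be a block with $\xi\in V$ or $\xi\in V+\frac12e_i$. W.h.p.\ for every $G\in\cP$ there is a $\CC^2$-valued polynomial $A$ of degree at most $m$, with one component identically zero, such that
$$
|G(\xi+te_{i'})-A(t)F(\xi+te_{i'})|\lesssim\varepsilon_\xi+n^{-3d}\rho\qquad(t\in J).
$$
\end{proposition}

We work on the event of Lemma \ref{lem:gauss}, and in the complex plane $(a,z)\mapsto\xi+ae_i+ze_{i'}$. Subscripts $a$ and $z$ denote partial derivatives. Put
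$$
\sigma^2=W(\xi),\qquad D=GG^*-FF^*,\qquad \omega(a,z)=\pi(|\im a|+|\im z|),\qquad \BB_t=\{|a|,|z|<tR\}.
$$

\subsection{Leaving the Real Torus}

\begin{lemma}\label{lem:PW}
On $\BB_8$ we have $|D|\le R^C(\sigma\varepsilon_\xi+\varepsilon_\xi^2)e^{2\omega}$ and $|F|\le R^C\sigma e^\omega$. If $\varepsilon_\xi\le\sigma$, then also $|G|\le R^C\sigma e^\omega$ on $\BB_8$.
\end{lemma}

\begin{proof}
The function $\psi(t)=\big(\frac{\sin(t/R^2)}{t/R^2}\big)^R$ has exponential type $1/R$. For real $t$ it satisfies $|\psi(t)|\le\min\{1,R^2/|t|\}^R$ and $\psi(\ii t)\ge1$.

Let $\xi'\in\xi+[-R^3,R^3]^d$ and $\Psi(x)=\prod_k\psi(x_k-\xi'_k)$. The function $D\Psi$ has its spectrum in $[-\frac54,\frac54]^d$, so
\begin{equation}\label{eq:nik}
|D(\xi')|\le C\|D\Psi\|_{L^1(\R^d)}\le C\int_{\xi+[-2R^3,2R^3]^d}|D|+e^{-R}\|D\|_{L^\infty(\T)} .
\end{equation}
At real points $|D|\le2|F|\,\big||G|-|F|\big|+\big||G|-|F|\big|^2$. By Lemma \ref{lem:gauss} and \eqref{eq:temper}, the integral in \eqref{eq:nik} is at most $R^C(\sigma\varepsilon_\xi+\varepsilon_\xi^2)$. Also
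$$
\|D\|_{L^\infty(\T)}\le C\|D\|_{L^1(\T)}\le n^{C}(E^{1/2}+E)\le n^{C}(\sigma\varepsilon_\xi+\varepsilon_\xi^2).
$$
This proves the bound for $D$ on the real cube $\xi+[-R^3,R^3]^d$. The bounds for $F$ and $G$ on that cube follow from Lemma \ref{lem:gauss} and $|G|^2\le|F|^2+|D|$. On the whole torus the three bounds hold with $n^C$ in place of $R^C$.

Now let $H$ be one of $F,G,D$, and let $(a_*,z_*)\in\BB_8$. The function $H(a,z)\psi(a-\re a_*)\psi(z-\re z_*)$ obeys the asserted bound on all of $\R^2$, because the product of the $\psi$'s is at most $e^{-R}$ outside $[-R^3,R^3]^2$. An entire function of exponential type $b$ that is bounded by $N$ on $\R$ is bounded by $Ne^{b|\im z|}$. Apply this in each variable, with $b=\pi+1/R$ for $F,G$ and $b=2\pi+1/R$ for $D$, and evaluate at $(a_*,z_*)$.
\end{proof}

In the rest of this section we divide $F$ and $G$ by $\sigma$. We write $\varepsilon=\varepsilon_\xi/\sigma$ and $[H]=|H|e^{-\omega}$. By Lemma \ref{lem:PW} and Cauchy's estimates there is $\Gamma=R^C$ with the following property. If $\varepsilon\le1$, then on $\BB_7$ the functions $F,F^*,G,G^*$ and their first derivatives are bounded by $\Gamma e^\omega$, and $|D|+|D_z|\le\Gamma\varepsilon e^{2\omega}$.

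Let $Z=\{(a,z)\in\CC^2:F(a,z)=0\}$. On $Z$ we have $GG^*=D$ and $F_zF^*=G_zG^*+GG^*_z-D_z$. Hence, for $\varepsilon\le1$,
\begin{equation}\label{eq:onZ}
[G][G^*]\le\Gamma\varepsilon,\qquad[F_z][F^*]\le\Gamma\big([G]+[G^*]+\varepsilon\big)\qquad\text{on }Z\cap\BB_7 .
\end{equation}

\subsection{Controlling the Almost Singular Points}
We begin with one-variable test functions.

\begin{lemma}\label{lem:test}
Let $0\le N\le2\kappa$ and $|\zeta_0|,\dots,|\zeta_N|\le4R$. There is a trigonometric polynomial $b$ with frequencies in $B/n$ that vanishes at $\zeta_1,\dots,\zeta_N$ and satisfies
$$
|b(t)|\le(1+|t|)^{-2}\quad(t\in[-\tfrac n2,\tfrac n2]),\qquad|b(\zeta_0)|\ge R^{-C(N+1)}e^{\pi|\im\zeta_0|}\prod_{k=1}^N|\zeta_0-\zeta_k| .
$$
There is also one with the same upper bound, with $b(\zeta_0)=0$, and with $|b'(\zeta_0)|\ge R^{-C}e^{\pi|\im\zeta_0|}$.
\end{lemma}

\begin{proof}
Let $n'=\lfloor n/R^2\rfloor$ and
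$$
b_0(t)=\Big(\frac1{n'}\sum_{x=0}^{n'-1}e^{2\pi\ii xt/n}\Big)^{N+2}\prod_{k=1}^N\frac n{2\pi}\big(e^{2\pi\ii t/n}-e^{2\pi\ii\zeta_k/n}\big).
$$
Its frequencies lie in $[0,1/R]$. On $[-\frac n2,\frac n2]$ we have $|b_0(t)|\le(CR^2)^{N+2}(1+|t|)^{-2}$. For complex $|t|\le4R$ we have $|b_0(t)|\ge2^{-N-1}\prod_{k\ge1}|t-\zeta_k|$.

Multiply $b_0$ by $e^{2\pi\ii\nu t/n}$, where the integer $\nu$ moves the frequencies to one end of $B/n$. For the appropriate end, this factor has modulus at least $ce^{\pi|\im\zeta_0|}$ at $\zeta_0$. Normalizing gives the first claim. For the second, take $N=1$ and $\zeta_1=\zeta_0$.
\end{proof}

We measure how degenerate the zeros on a line $\{a=\mathrm{const}\}$ are by
$$
Y(a)=\sum_{|\zeta|<4R,\ F(a,\zeta)=0}[F_z]^{-2}\big([F_z][F^*]\big)^{-1/2}(a,\zeta)\ \in[0,\infty].
$$
Put $r=\Gamma^{-1}R^{-2}$.

\begin{lemma}\label{lem:curve}
W.h.p.\ the following hold.
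\begin{enumerate}
\item[(i)] There is a monic polynomial $p$ of degree at most $6\kappa$ with $\int_{|a|<4R}Y|p|^2\,d^2a\lesssim1$.
\item[(ii)] For all $a$ in the disc $|a|\le r$, except for a tenth of its area, $[F](a,z)\ge n^{-C}$ on the circle $|z|=L^2$.
\item[(iii)] The curve $Z$ is smooth and contains no line $\{a=\mathrm{const}\}$. The area of $Z\cap\BB_2$ is at most $CR^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Conditional variances.} In our plane, $F(a,z)=\sum_j\sqrt{v_j}\gamma_jS(a-j_1)S(z-j_2)$, where $j$ runs through a shifted integer grid. By \eqref{eq:temper}, $v_j\ge c(1+|j_1|)^{-2}(1+|j_2|)^{-2}$. If $b_1,b_2$ come from Lemma \ref{lem:test}, then $b=b_1(a)b_2(z)$ satisfies $\sum_j|b(j)|^2/v_j\le C$.

By Cauchy--Schwarz, every linear functional $\varphi$ satisfies $\EE|\varphi(F)|^2\ge c|\varphi(b)|^2$. Apply this to $\varphi$ minus an arbitrary combination of functionals that annihilate $b$. It follows that the conditional variance of $\varphi(F)$, given any such functionals of $F$, is at least $c|\varphi(b)|^2$.

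\emph{Proof of (i).} Put $P(a,a')=|a-a'||a-\overline{a'}|$. Fix points $x_k=(a_k,z_k)\in\BB_4$, $k=1,\dots,\kappa$, with $\im a_k\ne0$ and $P(a_k,a_l)\neq0$ for $k\ne l$. Consider the $3\kappa$ Gaussian variables
$$
F(x_1),\dots,F(x_\kappa);\qquad F_z(x_1),\dots,F_z(x_\kappa);\qquad F(\overline{x_1}),\dots,F(\overline{x_\kappa}),
$$
in this order, each multiplied by the corresponding $e^{-\omega(x_k)}$. Let $\sigma_k=R^{-C\kappa}\prod_{l\ne k}P(a_k,a_l)$. Conditionally on their predecessors, the three variables with index $k$ have standard deviations at least
$$
\sigma_k,\qquad\sigma_k,\qquad\sigma_k|\im a_k|.
$$
To see this, take $b_1$ vanishing at $a_l$ and $\overline{a_l}$ for all $l\ne k$. In the second case, take $b_2$ vanishing at $z_k$. In the third case, let $b_1$ vanish at $a_k$ as well.

A complex Gaussian $X$ with standard deviation $s$ and arbitrary mean satisfies $\EE|X|^{-1/2}\le Cs^{-1/2}$ and $\mathbb P(|X|<t)\le t^2/s^2$. Also $[F^*](x)=[F](\overline x)$. Integrating out the variables in reverse order gives
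\begin{equation}\label{eq:KR}
\EE\prod_{k=1}^\kappa\frac{\mathbf 1\{[F](x_k)<t\}}{\pi t^2}\big([F_z][F^*]\big)^{-1/2}(x_k)\le\prod_{k=1}^\kappa C\sigma_k^{-3}|\im a_k|^{-1/2}.
\end{equation}
For fixed $a$, the zeros of $F(a,\cdot)$ are almost surely simple. Near such a zero, the set $\{[F]<t\}$ has area $(1+o(1))\pi t^2[F_z]^{-2}$ as $t\to0$. Hence
$$
Y(a)\le\liminf_{t\to0}\int_{|z|<4R}\frac{\mathbf 1\{[F]<t\}}{\pi t^2}\big([F_z][F^*]\big)^{-1/2}\,d^2z .
$$
Fatou's lemma, \eqref{eq:KR} and the local integrability of $|\im a|^{-1/2}$ now show that
$$
\mathcal I=\int_{|a_1|,\dots,|a_\kappa|<4R}\ \prod_kY(a_k)\prod_{k<l}P(a_k,a_l)^6\,d^2a_1\cdots d^2a_\kappa
$$
satisfies $\EE\,\mathcal I\le R^{C\kappa^2}$.

Let $\theta$ be the infimum of $\int_{|a|<4R}Y|p|^2$ over all monic $p$ of degree at most $6\kappa$. For each $l$, the function $a\mapsto\prod_{k<l}P(a_k,a)^6$ is $|p(a)|^2$ for such a $p$. Integrating first in $a_\kappa$, then in $a_{\kappa-1}$, and so on, we get $\mathcal I\ge\theta^\kappa$. By Markov's inequality, w.h.p.\ $\theta\le n^{C/\kappa}R^{C\kappa}\lesssim1$.

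\emph{Proof of (ii).} By the case $N=0$ of Lemma \ref{lem:test}, $Fe^{-\omega}$ has variance at least $R^{-C}$ on $\BB_4$. The function $[F]$ is $C\Gamma$-Lipschitz there. Fix $a$ and a constant $q$. If $[F](a,\cdot)<n^{-q}$ somewhere on the circle, then $[F](a,\cdot)<2n^{-q}$ at one of $R^Cn^q$ equally spaced points. The latter event has probability at most $R^Cn^{-q}$. Choose $q$ large, integrate over $a$, and apply Markov's inequality.

\emph{Proof of (iii).} The law of $F$ has a density on a space that contains the constants. By Sard's theorem, $0$ is almost surely a regular value of $F$. The independent polynomials $F(\cdot,0)$ and $F(\cdot,1)$ almost surely have no common zero, which excludes the lines.

Let $\mathcal A(t)$ be the area of $Z$ in the Euclidean ball of radius $t$. Jensen's formula in $\CC^2$ states that $\int_0^{6R}\mathcal A(t)\frac{dt}{\pi t^3}$ equals the mean of $\log|F|$ over the sphere of radius $6R$, minus $\log|F(0)|$. This is at most $CR$, because w.h.p.\ $|F(0)|\ge n^{-C}$. Hence $\mathcal A(3R)\le CR^3$.
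\end{proof}

\subsection{The Curve Cannot Be Split}
From now on we work on the event of Lemma \ref{lem:curve}, and the argument is deterministic. Let $M=C_1\kappa$, where the integer $C_1$ is fixed in the next proof, and let $\tau=L^{-20M}$.

\begin{lemma}\label{lem:dich}
Suppose that $\varepsilon\le\tau^2$. Then the points $a_0$ with the following properties fill at least $\frac6{10}$ of the disc $|a|\le r$.
\begin{enumerate}
\item[(a)] $[F](a_0,\cdot)\ge n^{-C}$ on $|z|=L^2$. The zeros $\zeta$ of $F(a_0,\cdot)$ inside this circle are simple, and $\sum_\zeta[F_z]^{-1}(a_0,\zeta)\lesssim1$.
\item[(b)] Either $[G]\lesssim\varepsilon$ at all these zeros, or $[G^*]\lesssim\varepsilon$ at all of them. The first alternative holds if $[G]\le\tau$ on $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constants hidden in $\lesssim$ in this proof do not depend on $C_1$.

\emph{Step 1 (A function that records the small factor).} On $Z$ put
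$$
u=\max\{\log(|G|/\tau),\,\omega\},\qquad s=\max\{0,\,1-u+\omega\}.
$$
Both functions are locally Lipschitz. We have $s=1$ where $[G]\le\tau$ and $s=0$ where $[G]\ge e\tau$. So $ds$ vanishes almost everywhere outside $Z'=\{\tau<[G]<e\tau\}$. By \eqref{eq:onZ},
\begin{equation}\label{eq:trans}
[F_z][F^*]\le5\Gamma^2\tau\qquad\text{on }Z'\cap\BB_7 .
\end{equation}
Let $0\le\chi\le1$ be a cutoff with $\chi=1$ on $\BB_1$, with compact support in $\BB_2$, and with $|d\chi|\le1$. The function $u$ is subharmonic on $Z$, and $0\le u\le CR$ on $\BB_2$. Testing $\Delta u\ge0$ against $\chi^2u$ gives $\int_Z\chi^2|du|^2\le4\int_Zu^2|d\chi|^2$. Since $|ds|\le|du|+C$, the area bound implies
\begin{equation}\label{eq:cacc}
\int_Z\big(\chi^2|ds|^2+|d\chi|^2\big)\le R^C .
\end{equation}

\emph{Step 2 (A small measure).} The form $\Omega=da/F_z=-dz/F_a$ is holomorphic on $Z$. Let $\mu$ be the measure on $Z$ with density
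$$
\big(L^M\chi|ds|+L^{-4M}|d\chi|\big)\,|p(a)|\,e^\omega|\Omega|
$$
with respect to area. For $\Phi\ge0$, the integral $\int_Z\Phi\,e^{2\omega}|\Omega|^2$ is a constant multiple of $\int\sum_\zeta(\Phi[F_z]^{-2})(a,\zeta)\,d^2a$. We apply Cauchy--Schwarz together with \eqref{eq:cacc} and Lemma \ref{lem:curve}(i). For the first term we use \eqref{eq:trans}, and for the second we use $[F_z][F^*]\le\Gamma^2$. The result is
$$
\mu(Z)\lesssim L^M\tau^{1/4}+L^{-4M}=2L^{-4M}.
$$

\emph{Step 3 (Choice of the line).} Each of the conditions
$$
|p(a_0)|\ge\Big(\frac r{8\kappa}\Big)^{6\kappa},\qquad Y(a_0)|p(a_0)|^2\lesssim1,\qquad\int_Z\frac{d\mu}{|a-a_0|}\le\frac{20\mu(Z)}r
$$
fails on at most a tenth of the disc $|a_0|\le r$. For the first, remove discs of radius $r/(8\kappa)$ around the zeros of $p$. For the other two, use Markov's inequality. Let $a_0$ satisfy these conditions and the one in Lemma \ref{lem:curve}(ii).

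Then $|p(a_0)|\gtrsim1$ and $Y(a_0)\lesssim1$. Since $[F_z],[F^*]\le\Gamma$, this proves (a). It also shows that $[F_z][F^*]\gtrsim1$ at every zero $(a_0,\zeta)$ with $|\zeta|<4R$. If $C_1$ is large, then \eqref{eq:trans} shows that $s\in\{0,1\}$ at these zeros, and the second inequality in \eqref{eq:onZ} gives $[G]+[G^*]\gtrsim1$.

Where $s=1$ we have $[G]\le\tau$. Hence $[G^*]\gtrsim1$, and the first inequality in \eqref{eq:onZ} gives $[G]\lesssim\varepsilon$. Where $s=0$ we have $[G^*]\le\Gamma\tau$, and in the same way $[G^*]\lesssim\varepsilon$. To prove (b), it remains to show that $s$ takes only one value on the zeros with $|\zeta|<L^2$.

\emph{Step 4 (The residue theorem).} The mean of $\log|F(a_0,\cdot)|$ is at least $2L^2-C\log n$ on $|z|=L^2$, and at most $C\log R$ on $|z|=1$. By Jensen's formula there are at least $L^2/(2\log L)\ge2M$ zeros in $|z|<L^2$.

Suppose that $s$ takes both values on them. Then, for $s'=s$ or $s'=1-s$, there are distinct zeros $\zeta_0,\dots,\zeta_M$ in this disc such that $s'=1$ at $\zeta_0$ and $s'=0$ at the others. Consider the entire function
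$$
\Phi(a,z)=\frac{F(a_0,z)}{\prod_{k=0}^M(z-\zeta_k)}\Big(\frac{\sin(\pi a/M)}{\pi a/M}\Big)^M .
$$
Around every $z$ there is a circle of radius at most $1$ that keeps distance $1/(4M)$ from all $\zeta_k$. By the maximum principle, the first factor is at most $C\Gamma(4M)^{M+1}e^{\pi|\im z|}$ for $|z|\le2R$. For $R\le|z|\le2R$ it is at most $C\Gamma(2/R)^Me^{\pi|\im z|}$. The second factor is at most $e^{\pi|\im a|}\min\{1,M/|a|\}^M$. Since $M=O(\log L)$ and $R=L^5$, we conclude that
\begin{equation}\label{eq:Phi}
[\Phi]\le C\Gamma L^M\ \text{ on }\BB_2,\qquad[\Phi]\le C\Gamma L^{-4M}\ \text{ on }\BB_2\setminus\BB_1 .
\end{equation}

The form $\alpha=\frac{p\,\Phi}{a-a_0}\,\Omega$ is meromorphic on $Z$. Its only poles in $\BB_2$ are simple poles at the points $(a_0,\zeta_k)$, because $\Phi$ vanishes at the other zeros on the line $a=a_0$. The Lipschitz function $\chi s'$ has compact support in $Z$. It equals $1$ at $(a_0,\zeta_0)$ and $0$ at the other poles. Stokes' theorem, \eqref{eq:Phi} and Steps 2 and 3 give
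$$
2\pi\big|\operatorname{Res}_{(a_0,\zeta_0)}\alpha\big|=\Big|\int_Zd(\chi s')\wedge\alpha\Big|\le C\Gamma\int_Z\frac{d\mu}{|a-a_0|}\lesssim L^{-4M}.
$$
On the other hand,
$$
\big|\operatorname{Res}_{(a_0,\zeta_0)}\alpha\big|\ge\frac{|p(a_0)|}{2\prod_{k=1}^M|\zeta_0-\zeta_k|}\gtrsim L^{-3M}.
$$
Together these give $2^{C_1\kappa^2}=L^M\lesssim1$, which is false if $C_1$ is large enough.
\end{proof}

\subsection{Division and Return to the Real Line}
We need a standard two-constants estimate.

\begin{lemma}\label{lem:two}
Let $v$ be holomorphic and vector-valued in the unit disc, with $|v|\le N\delta$ for some $N\ge1$ and $\delta>0$. Suppose that $|v|\le\delta$ on at least a quarter of the disc $|a|\le1/R$. Then $|v(0)|\le N^{C/\log R}\delta$.
\end{lemma}

\begin{proof}
Let $X=\{|a|\le1/R:|v(a)|\le\delta\}$, and let $\mathfrak g(a)$ be the average of $\log\big|\frac{1-\overline ba}{a-b}\big|$ over $b\in X$. This function is continuous, harmonic off $X$ and zero on the unit circle. Moreover $\mathfrak g\le\log R+C$ and $\mathfrak g(0)\ge\log R$. The maximum principle on the complement of $X$ gives
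$$
\log\frac{|v|}{N\delta}\le-\frac{\log N}{\log R+C}\,\mathfrak g .
$$
The same inequality holds on $X$. Evaluate it at $0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
We may assume $\rho>0$. Now that $C_1$ is fixed, we have $\tau\gtrsim1$. If $\varepsilon>\tau^2$, then Lemma \ref{lem:PW} gives $|G|^2\le|F|^2+|D|\lesssim1+\varepsilon^2\lesssim\varepsilon^2$ on the block, and $A=0$ works. So let $\varepsilon\le\tau^2$.

\emph{Step 1 (Choice of the dividend).} Put $\eta=n^{3d}\rho/\sigma$. We find a function $H$ of the form $G-c'F$ or $G^*-c'F$, with $c'\in\CC$, that has two properties. First, $[H]\le\eta$ everywhere. Second, for all $a_0$ in a set filling at least a quarter of the disc $|a|\le r$, Lemma \ref{lem:dich}(a) holds and $[H]\lesssim\varepsilon$ at all the zeros described there.

If $\rho\ge n^{-2d}$, then in the original normalization $\|G\|\le\rho+\|F\|\le n^{3d}\rho$. We take $H=G$ or $H=G^*$, according to which alternative of Lemma \ref{lem:dich}(b) is more frequent.

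If $\rho<n^{-2d}$, we use that the proposition is invariant under $G\mapsto G^*$. So we may assume that the distance $\rho$ is attained at a rotation $c'$, and we take $H=G-c'F$. On $Z$ we have $[G]=[H]\le\rho/\sigma\le\tau$, so the first alternative holds.

\emph{Step 2 (Division).} Let $a_0$ be as in Step 1 and let $t\in J$. The residue theorem gives
$$
H(a_0,t)=\phi(t)F(a_0,t)+\sum_\zeta\frac{H(a_0,\zeta)}{F_z(a_0,\zeta)}\cdot\frac{F(a_0,t)}{t-\zeta},\qquad\phi(t)=\frac1{2\pi\ii}\oint_{|z|=L^2}\frac{H(a_0,z)}{F(a_0,z)}\frac{dz}{z-t}.
$$
We have $|F(a_0,t)/(t-\zeta)|\le C\Gamma$, so the sum is $\lesssim\varepsilon$. On the circle, $|H/F|\le n^C\eta$. Since $|t|\le L$, the function $\phi$ differs from its Taylor polynomial of degree $m$ by at most $n^C\eta L^{-m}$.

Let $\Theta(a)$ map a scalar polynomial $q$ of degree at most $m$ to the vector $(q(t)F(a,t))_{t\in J}$. Both spaces carry the $\ell^2(J)$ norm. We have shown that
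\begin{equation}\label{eq:range}
\dist\big(H(a_0,\cdot),\operatorname{range}\Theta(a_0)\big)\lesssim\delta:=\varepsilon+n^{-6d}\eta .
\end{equation}

\emph{Step 3 (Passing to $a=0$).} By Proposition \ref{prop:lower}(a), $\Theta(0)$ has a left inverse $\Theta^+$ of norm at most $C$. For $|a|\le Rr$ we have $\|\Theta(a)-\Theta(0)\|\le C/R$. On this disc,
$$
\Pi(a)=\Theta(a)\big(\Theta^+\Theta(a)\big)^{-1}\Theta^+
$$
is therefore a holomorphic family of projections onto the range of $\Theta(a)$, of norm at most $C\Gamma$.

Let $v(a)=(I-\Pi(a))H(a,\cdot)$. Then $|v|\lesssim\eta\le n^{6d}\delta$ for $|a|\le Rr$. By \eqref{eq:range}, $|v|\lesssim\delta$ on a quarter of the disc $|a|\le r$. Lemma \ref{lem:two} gives $|v(0)|\lesssim n^{C/\kappa}\delta\lesssim\delta$.

So there is a polynomial $q$ of degree at most $m$ such that, on the block, $|G-qF|\lesssim\delta$ or $|\overline G-qF|\lesssim\delta$. We take $A=(q,0)$ or $A=(0,q^*)$, respectively. Since $\sigma\delta=\varepsilon_\xi+n^{-3d}\rho$, undoing the normalization finishes the proof.
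\end{proof}

\section{Putting the Pieces Together}\label{sec:final}

Let $U:V\to O(2)$. The $w$-weighted average of $\|U-U_k\|_w^2$ over $k\in V$ equals $2\min_{A\in\CC^2}\|U-A\|_w^2$. So some constant $U_k\in O(2)$ satisfies $\|U-U_k\|_w^2\le2\cD(U)/\lambda_1$. With Lemma \ref{lem:gauss} this gives
\begin{equation}\label{eq:poinc}
d(f,g)^2\le C\log n\,(1+\lambda_1^{-1})\,\cE(G).
\end{equation}
We also have $cn^{-d}\le\lambda_1\le C$, by Lemma \ref{lem:gap} below and \eqref{eq:degree}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first inequality is Proposition \ref{prop:upper}. For the second, put $E'=E(G)+n^{-5d}\rho^2$.

\emph{Step 1 (One field for each direction).} Let $i\ne i'$. Apply Proposition \ref{prop:local} to all blocks in direction $i'$ that lie in $V$ or in $V+\frac12e_i$. Using \eqref{eq:sumeps}, we obtain fields $A,A'\in\Pol_{i'}$ with
$$
\|G-AF\|^2+\|G_{e_i/2}-A'F_{e_i/2}\|^2\lesssim E'.
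$$
Call the first of them $A^{i,i'}$. By Proposition \ref{prop:lower}(c), $\cD_i(A^{i,i'})\lesssim E'$.

\emph{Step 2 (The fields agree).} Let $A=A^{1,2}$ and $i\ge2$. Since $A^{i,1}\in\Pol_1$, inequality \eqref{eq:freeze} gives
$$
\dist_w(A-A^{i,1},\Pol_1)^2\le\ell^2\cD_1(A)\lesssim E'.
$$
Also $\|(A-A^{i,1})F\|^2\lesssim E'$. Proposition \ref{prop:lower}(b) gives $\|A-A^{i,1}\|_w^2\lesssim E'$, and then \eqref{eq:degree} gives $\cD_i(A)\lesssim E'$. Thus
$$
\|G-AF\|^2+\cD(A)\lesssim E'.
$$

\emph{Step 3 (Rounding to $O(2)$).} One component of each $A_j$ vanishes, so $|A_jF(j)|=|A_j||F(j)|$. By Proposition \ref{prop:lower}(a), every block in direction $1$ contains a point $j^*$ with $|F(j^*)|^2\ge cw_{j^*}$. At this point, Lemma \ref{lem:PW} with $\xi=j^*$ gives
$$
\big||G|-|F|\big|\le\min\big\{|D|/|F|,\ |D|^{1/2}\big\}\lesssim\varepsilon_{j^*}.
$$
Therefore
$$
w_{j^*}(|A_{j^*}|-1)^2\lesssim|G(j^*)-A_{j^*}F(j^*)|^2+\varepsilon_{j^*}^2 .
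$$
Sum over the blocks in $V$ and use \eqref{eq:freeze} and \eqref{eq:sumeps}. This yields $\||A|-1\|_w^2\lesssim E'$.

Put $U_j=A_j/|A_j|$, and let $U_j$ be the identity if $A_j=0$. Then $U_j\in O(2)$ and $\|U-A\|_w^2\lesssim E'$. By Lemma \ref{lem:gauss} and \eqref{eq:degree},
$$
\cE(G)\le\|G-UF\|^2+\cD(U)\lesssim E(G)+n^{-5d}\rho^2 .
$$
By \eqref{eq:poinc}, $\rho^2\le n^{d+1}\cE(G)$. So the last term can be absorbed into the left hand side.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:multi}]
For (i), take a minimizer $U$ for $\cE(G)$. Apply the argument for \eqref{eq:poinc} on each $X_i$, add the results, and use Theorem \ref{thm:main}.

For (ii), note that almost surely $\overline F$ is not a multiple of $F$. Fix $H\in\cP$ and let $t\to0$. By dominated convergence,
$$
t^{-2}E(F+tH)\to\big\|\re(H\overline F)/|F|\big\|_{L^2(\T)}^2 .
$$
A minimizer for $\cE(F+tH)$ satisfies $\cD(U)+\|F-UF\|^2=O(t^2)$. It therefore consists of rotations by angles $O(t)$, and
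$$
t^{-2}\cE(F+tH)\to\mathcal Q(H):=\min_{\theta:V\to\R}\big(\|H-\ii\theta F\|^2+\cD(\theta)\big).
$$
By Theorem \ref{thm:main}, $s_k^2\approx\mu_k$, where $\mu_0\le\mu_1\le\dots$ are the eigenvalues of the quadratic form $\mathcal Q$. Clearly $\mu_0=0$. Let $k\ge1$.

The minimizing $\theta$ depends linearly on $H$. On a subspace of codimension at most $k$, it is orthogonal to the first $k$ eigenfunctions of $\cD$. There
$$
\|H\|^2\le2\|H-\ii\theta F\|^2+C\log n\cdot\cD(\theta)/\lambda_k\lesssim\mathcal Q(H)/\lambda_k .
$$
The min-max principle gives $\mu_k\gtrsim\lambda_k$.

Conversely, let $\theta$ lie in the span of the first $k+1$ eigenfunctions. Proposition \ref{prop:lower}(b) and \eqref{eq:freeze} give
$$
\|\theta\|_w^2\le C\|\theta F\|^2+C\ell^2\log n\cdot\lambda_k\|\theta\|_w^2 .
$$
If $C\ell^2\log n\cdot\lambda_k\le\frac12$, then the test functions $H=\ii\theta F$ give $\mu_k\le C\lambda_k$. Otherwise $\mu_k\le1\lesssim\lambda_k$.
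\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
The bound $\Cst(f)\lesssim\lambda_1^{-1/2}$ follows from \eqref{eq:poinc} and Theorem \ref{thm:main}.

For the reverse bound, let $H$ be a unit singular vector for $s_1$ that is orthogonal to $\ii F$ in the real inner product. The distance from $F+tH$ to the orbit $O(2)F$ is $|t|+o(t)$, while $E(F+tH)^{1/2}=s_1|t|+o(t)$. Hence $\Cst(f)\ge1/s_1\gtrsim\lambda_1^{-1/2}$.

Finally, Cheeger's inequality for graphs \cite{LS} states that $h^2/(2K)\le\lambda_1\le2h$ if $\sum_kc_{jk}\le Kw_j$ for all $j$. By \eqref{eq:degree} it applies with $K=C$.
\end{proof}

\begin{remark}\label{rem:samples}
All results remain true if $|F|$ is only sampled on the grid $(\frac13\Z/n\Z)^d$, with the $\ell^2$ norm on the data. In Proposition \ref{prop:upper}, sum over the grid values of $t$. In the other direction, the norm on the data enters only through Lemma \ref{lem:PW}. There it bounds the supremum of a function with spectrum in $[-\frac54,\frac54]^d$ by its $L^1$ norm. By the sampling theorem, the $\ell^1$ norm on this grid gives the same bound.
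\end{remark}

\appendix
\section{Spectral Gaps of Model Envelopes}\label{app}

Here $X\asymp Y$ means $cY\le X\le CY$. For $0\le\alpha\le2$ and $1\le b\le n$ let
$$
v_k=(b+|k|)^{-\alpha}\quad(k\in\Z/n\Z),\qquad \Sigma=\sum_kv_k,\qquad w^{\alpha,b}_j=\prod_iv_{j_i}.
$$

\begin{lemma}\label{lem:model}
The weight $w^{\alpha,b}$ has $\lambda_1\asymp\Sigma n^{\alpha-2}$. If $b\ge\ell$, it is admissible with $C_0$ depending only on $d$.
\end{lemma}

\begin{proof}
For a product weight, the graph Laplacian is a sum of one-dimensional Laplacians acting on the separate coordinates, and $W$ is a product. So it suffices to treat one coordinate.

If $|j|\le|k|$, then $|j-k|\le2|k|$, and hence $c_{jk}\ge cn^{\alpha-2}v_jv_k$. Since
$$
\sum_{\{j,k\}}v_jv_k|u_j-u_k|^2=\Sigma\min_{c'}\|u-c'\|_v^2,
$$
we get $\lambda_1\ge c\Sigma n^{\alpha-2}$. The function $u_k=\cos(2\pi k/n)$ has $\cD(u)\le C\Sigma/n$ and $\min_{c'}\|u-c'\|_v^2\ge cn^{1-\alpha}$. This gives the upper bound.

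For admissibility, it suffices to show $\sum_kv_k(1+|j-k|)^{-2}\le Cv_j$, because then $W(\xi)\asymp(b+|\xi|)^{-\alpha}$. The terms with $b+|k|\ge\frac12(b+|j|)$ contribute at most $Cv_j$. The other terms have $|j-k|\ge\frac12(b+|j|)$ and $v_k\le(b+|j|)^{2-\alpha}(b+|k|)^{-2}$, so they also contribute at most $Cv_j$.
\end{proof}

Admissibility with a given $C_0$ is preserved by translations and by positive combinations. This proves the statement that follows Definition \ref{def:model}.

\begin{lemma}\label{lem:gap}
Every admissible envelope has $\lambda_1\ge cn^{-d}$.
\end{lemma}

\begin{proof}
Let $\overline u$ be the unweighted mean of $u$. First let the weight be a translate of $w^{2,1}$. It has total mass at most $C$, minimum at least $cn^{-2d}$, and spectral gap at least $c$. If $u_0$ is the weighted mean of $u$, then
$$
|u_0-\overline u|^2\le n^{-d}\|u-u_0\|^2\le Cn^d\|u-u_0\|_w^2 .
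$$
Hence $\|u-\overline u\|_w^2\le Cn^d\cD(u)$. Both sides of this inequality are linear and monotone in the weight. By \eqref{eq:major}, an admissible $w$ satisfies $w\asymp w*w^{2,1}$. So the inequality holds for $w$ as well.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ex}]
Part (i) follows from Theorem \ref{thm:stab} and Lemma \ref{lem:gap}. Parts (ii) and (iii) follow from Lemma \ref{lem:model}, since $\Sigma\approx n^{\max\{1-\alpha,0\}}$ in (ii) and $\Sigma\asymp1/b$ in (iii).

For (iv), write $w=w'+w''$. Each summand is admissible and has total mass $\approx1$ and spectral gap $\approx1$. Let $\vartheta=\sum_j\min\{w'_j,w''_j\}$. Summing over the $r$-dimensional coordinate plane through both centers gives $\vartheta\gtrsim n^{r}n^{-2r}$. On the other hand,
$$
\vartheta\le\sum_j(w'_jw_j'')^{1/2}\le C(\log n/n)^r .
$$
So $\vartheta\approx n^{-r}$.

Let $u$ be the indicator function of $\{w'>w''\}$. Applying \eqref{eq:degree} to each summand gives
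$$
\cD(u)\le C\|1-u\|_{w'}^2+C\|u\|_{w''}^2=C\vartheta .
$$
Both sides of this cut have mass $\approx1$, so $\lambda_1\lesssim\vartheta$.

Conversely, let $u$ be arbitrary, with means $u'$ and $u''$ with respect to $w'$ and $w''$. Then
$$
\cD(u)\gtrsim\|u-u'\|_{w'}^2+\|u-u''\|_{w''}^2\ge\tfrac12\vartheta|u'-u''|^2 .
$$
Hence $\|u-u'\|_w^2\lesssim\cD(u)/\vartheta$. So $\lambda_1\approx n^{-r}$, and Theorem \ref{thm:stab} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABSW} R. Alaifari, F. Bartolucci, S. Steinerberger and M. Wellershoff, \emph{On the connection between uniqueness from samples and stability in Gabor phase retrieval}, arXiv:2205.07013.

\bibitem{ADGY} R. Alaifari, I. Daubechies, P. Grohs and R. Yin, \emph{Stable phase retrieval in infinite dimensions}, Found. Comput. Math. 19 (2019), 869--900.

\bibitem{APTW} R. Alaifari, B. Pineau, M. A. Taylor and M. Wellershoff, \emph{Cheeger's constant for the Gabor transform and ripples}, arXiv:2512.18058.

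\bibitem{ABFM} B. Alexeev, A. S. Bandeira, M. Fickus and D. G. Mixon, \emph{Phase retrieval with polarization}, SIAM J. Imaging Sci. 7 (2014), 35--66.

\bibitem{BEGM} A. Barnett, C. L. Epstein, L. Greengard and J. Magland, \emph{Geometry of the phase retrieval problem}, arXiv:1808.10747.

\bibitem{BDPRT} S. Bertolini, J. de Dios Pont, B. Pineau, J. P. G. Ramos and M. A. Taylor, \emph{$L^2$-stability for STFT phase retrieval}, arXiv:2605.20527.

\bibitem{BS} Yu. M. Bruck and L. G. Sodin, \emph{On the ambiguity of the image reconstruction problem}, Opt. Commun. 30 (1979), 304--308.

\bibitem{FG} H. F\"uhr and M. Getter, \emph{Cheeger bounds for stable phase retrieval in reproducing kernel Hilbert spaces}, arXiv:2512.24169.

\bibitem{GH} P. Griffiths and J. Harris, \emph{Principles of Algebraic Geometry}, Wiley, 1978.

\bibitem{GR} P. Grohs and M. Rathmair, \emph{Stable Gabor phase retrieval and spectral clustering}, Comm. Pure Appl. Math. 72 (2019), 981--1043; arXiv:1706.04374.

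\bibitem{GR2} P. Grohs and M. Rathmair, \emph{Stable Gabor phase retrieval for multivariate functions}, J. Eur. Math. Soc. 24 (2022); arXiv:1903.01104.

\bibitem{GF} M. Guizar-Sicairos and J. R. Fienup, \emph{Understanding the twin-image problem in phase retrieval}, J. Opt. Soc. Am. A 29 (2012), 2367--2375.

\bibitem{Hayes} M. H. Hayes, \emph{The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform}, IEEE Trans. Acoust. Speech Signal Process. 30 (1982), 140--154.

\bibitem{LFB} R. G. Lane, W. R. Fright and R. H. T. Bates, \emph{Direct phase retrieval}, IEEE Trans. Acoust. Speech Signal Process. 35 (1987), 520--526.

\bibitem{LS} G. F. Lawler and A. D. Sokal, \emph{Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality}, Trans. Amer. Math. Soc. 309 (1988), 557--580.

\bibitem{Ra} M. Rathmair, \emph{Stable STFT phase retrieval and Poincar\'e inequalities}, arXiv:2407.00398.

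\bibitem{SF} J. H. Seldin and J. R. Fienup, \emph{Numerical investigation of the uniqueness of phase retrieval}, J. Opt. Soc. Am. A 7 (1990), 412--427.

\bibitem{St} S. Steinerberger, \emph{On the stability of Fourier phase retrieval}, arXiv:2004.06671.

\bibitem{Tr} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12 (2012), 389--434.

\end{thebibliography}

\end{document}
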